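# Generic Data Do Not Give Linear Convergence for Distributed Sparse PCA on the Stiefel Manifold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse principal component analysis with an $\ell_1$ penalty is the standard test problem for composite optimization on compact manifolds. Proximal Riemannian algorithms have sublinear guarantees for it, and one expects slow convergence to occur only for exceptional data. We show that this expectation is false. For every large number $p$ of components, there is an open set of local data and initial points on which proximal Riemannian gradient tracking approaches the global minimizers no faster than $k^{-1/(N-2)}$, with $N\ge 2^{p^c}$. This holds on every connected network, including a single node. The size of the exponent is correct up to the power of $p$: for almost all data, convergence to local minimizers has rate $\mathcal O(k^{-1/N})$ with $N=2^{\mathcal O(p^4)}$ in every dimension, and it is linear when $p\le3$. On other open sets of data the minimizers form a continuum, or no iterate of the usual algorithms is ever both nearly optimal and $\epsilon$-stationary. The proofs store polynomial equations in the zero pattern of the solution, where perturbing the data cannot alter them.

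## 1. Introduction

In distributed optimization, networked nodes minimize the average of private costs by communicating with their neighbors. In Euclidean spaces, EXTRA [2] is exact with a constant stepsize and converges linearly under strong convexity. PG-EXTRA [3] extends it to nonsmooth regularizers.

On manifolds, composite problems are usually treated by a proximal step in the tangent space, introduced with ManPG [4]. Its distributed versions include DR-ProxGT [5] and the PR-EXTRA algorithm of Xiong, Ouyang, You, Shi and Wu [1]. The guarantees sought in these works are sublinear, as are those of recent splitting methods [6]. The common benchmark is sparse principal component analysis (SPCA) on the Stiefel manifold.

The actual rate on this benchmark is much less understood. Without the penalty, the Łojasiewicz exponent is $1/2$, which gives linear convergence [8]. With the penalty, Huang and Wei [7] proved the Kurdyka–Łojasiewicz (KL) property and derived rates in terms of its unspecified exponent. Explicit exponents are available on the sphere [9]. For several components, [10] gives sufficient conditions for sharp growth, and [11] studies identification of the support. General theory suggests that degeneracy should be rare, since almost every linear perturbation of a semialgebraic function has quadratic growth at its local minimizers [12]. However, the data of SPCA enter only through the column space of the variable, so that theory does not apply. This raises the question: *do proximal Riemannian algorithms converge linearly on SPCA for almost all data?*

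This paper answers the question. The contributions are as follows.

(1) The answer is no. On an open set of data, the distance to the global minimizers decays with an exponent that is exponentially small in a power of $p$ (Theorem 4.2). The objective gap is then at least of order $k^{-1-\delta}$, where $\delta\to0$ as $p$ grows. Generic finiteness of the solution set also fails (Theorem 4.1).

(2) For almost all data we prove a converse bound whose exponent is independent of the dimension, and linear convergence for $p\le3$ (Theorem 4.3). The best rate exponent valid for almost all data is therefore $2^{-p^{\Theta(1)}}$.

(3) The $\epsilon$-stationarity of [1] evaluates the subdifferential at the feasible iterate itself. On an open set of data, we show that PR-EXTRA, DR-ProxGT and ManPG generically never attain it near the optimum (Theorem 4.4).

Several ideas come from elsewhere. Encoding equations by incidences goes back to von Staudt and Mnëv [13]. Hall and Severini [14] used zero patterns of orthogonal matrices to force equal magnitudes and irrational entries. Repeated squaring is the classical source of large Łojasiewicz exponents [15]. The difficulty here is to make such an encoding the set of global minimizers of the unweighted penalty, for all data in an open set at once.

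Section 2 states the problem and Section 3 the algorithms. Section 4 contains the results, and Section 5 concludes. The proofs are in the appendices.

*Notations.* The Frobenius and entrywise $\ell_1$ norms are $\|\cdot\|$ and $\|\cdot\|_1$. We write $\mathrm{St}(d,p)=\{X\in\mathbb R^{d\times p}:X^\top X=I\}$ and $\mathrm O(p)=\mathrm{St}(p,p)$. The nearest-point projection onto $\mathcal M$ is $\mathcal P_{\mathcal M}$, and $T_X\mathcal M$ is the tangent space. The letter $\Pi$ always denotes a signed permutation matrix, and $[X\,|\,Y]$ is concatenation of columns. Positive constants $c,C$ may change between lines. Symbols introduced in an appendix are local to it.

## 2. Preliminaries and Problem Formulation

### 2.1 Graph Theory

The $n\ge1$ nodes communicate over a fixed undirected graph with weight matrix $W=[w_{ij}]$.

**Assumption 2.1.** The graph is connected. The matrix $W$ is symmetric and stochastic, and $w_{ij}>0$ exactly when $i=j$ or $i,j$ are neighbors.

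Consequently, the spectral norm $\sigma$ of $W-\mathbf 1\mathbf 1^\top/n$ is less than one.

### 2.2 Problem Formulation

Node $i$ holds a symmetric matrix $A_i$ and the cost $f_i(X)=-\frac12\operatorname{tr}(X^\top A_iX)$. With $A=\frac1n\sum_iA_i$, the SPCA problem is

$$\min_{X\in\mathcal M}\ h_A(X)=-\tfrac12\operatorname{tr}(X^\top AX)+\|X\|_1,\qquad \mathcal M=\mathrm{St}(d,p).\tag{1}$$

A penalty weight $\lambda$ is absorbed by replacing $A$ with $A/\lambda$. We denote the optimal value by $h_A^*$ and the set of minimizers by $\mathcal S_A$. Note that $h_A(X\Pi)=h_A(X)$.

**Definition 2.1** ([1]). A point $X\in\mathcal M$ is $\epsilon$-stationary if
$$\operatorname{res}(X):=\operatorname{dist}\big(0,\mathcal P_{T_X\mathcal M}(-AX+\partial\|X\|_1)\big)\le\epsilon.$$

For $X,Z\in\mathcal M$, the normal component of $Z-X$ at $X$ is $-\frac12X(Z-X)^\top(Z-X)$. Convexity of the penalty therefore gives

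$$h_A(Z)\ge h_A(X)-\operatorname{res}(X)\|Z-X\|-C\|Z-X\|^2.\tag{2}$$

**Definition 2.2.** A *system of size $\ell$* is a list $q$ of at most $\ell$ polynomials of degree at most two, in at most $\ell$ variables, with integer coefficients of magnitude at most $2^\ell$. We write $\mathbb S$ for the unit sphere in these variables and $\mathcal Z(q)=\{x\in\mathbb S:q(x)=0\}$.

We use three elementary facts.

**Lemma 2.1.**

(a) Let $X\in\mathrm{St}(d,p)$ and let $E$ be a subspace of dimension at least $p$. Some $X'\in\mathrm{St}(d,p)$ with columns in $E$ satisfies $\|X-X'\|\le2\|X-\mathcal P_EX\|$.

(b) Let $O\in\mathrm O(p)$ have rows $O_i$, and let $\mathcal I$ be a set of row indices. Some $O'\in\mathrm O(p)$, whose rows in $\mathcal I$ are signed coordinate vectors, satisfies $\|O-O'\|\le\operatorname{poly}(p)\sum_{i\in\mathcal I}(\|O_i\|_1-1)$.

(c) Let a polynomial $\phi$ of degree at most two have zero Riemannian gradient at $S\in\mathcal M$. For all $X,X'\in\mathcal M$,
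$$|\phi(X)-\phi(X')|\le\big(\|\nabla^2\phi\|_{\rm op}+\|\nabla\phi(S)\|\big)\max\{\|X-S\|,\|X'-S\|\}\,\|X-X'\|.$$

*Proof.* See Appendix A. ∎

## 3. Algorithm Development

### 3.1 Proximal Riemannian Algorithms

For a stepsize $\tau>0$, define the tangent proximal step
$$\eta(X,D)=\operatorname*{argmin}_{\eta\in T_X\mathcal M}\ \langle D,\eta\rangle+\frac1{2\tau}\|\eta\|^2+\|X+\eta\|_1 .$$
All nodes start from a common point $X_0$. PR-EXTRA [1] sets $S_{i,0}=-\alpha\operatorname{grad}f_i(X_0)$ and iterates

$$\begin{aligned}
Y_{i,k}&=\mathcal P_{\mathcal M}\Big(\sum_jw_{ij}X_{j,k}+S_{i,k}\Big),\qquad X_{i,k+1}=\mathcal P_{\mathcal M}\big(Y_{i,k}+\eta(Y_{i,k},0)\big),\\
S_{i,k+1}&=S_{i,k}+\tfrac12\Big(\sum_jw_{ij}X_{j,k}-X_{i,k}\Big)-\alpha\big[\operatorname{grad}f_i(X_{i,k+1})-\operatorname{grad}f_i(X_{i,k})\big].
\end{aligned}\tag{3}$$

DR-ProxGT [5], run with one communication round per iteration, sets $D_{i,0}=\nabla f_i(X_0)$ and iterates

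$$\begin{aligned}
X_{i,k+1}&=\mathcal P_{\mathcal M}\Big(\sum_jw_{ij}X_{j,k}+\theta\,\eta(X_{i,k},D_{i,k})\Big),\\
D_{i,k+1}&=\sum_jw_{ij}D_{j,k}+\nabla f_i(X_{i,k+1})-\nabla f_i(X_{i,k}).
\end{aligned}\tag{4}$$

We fix $0<\theta\le\min_iw_{ii}$. For $n=1$, iteration (4) is ManPG with a constant stepsize.

### 3.2 Proximal Descent Sequences

Our rate bounds use only one property of an algorithm. Let $\mathbf X_k$ stack the local iterates, and put
$$h_A^b(X)=\min_{Z\in\mathcal M}\{h_A(Z)+b\|Z-X\|^2\}\le h_A(X).$$

**Definition 3.1.** A sequence $\mathbf X_k\in\mathcal M^n$ is a *proximal descent sequence* if there are $a\in(0,1)$, $b>0$ and $e_k\ge0$ such that $\Phi_k=e_k+\frac1n\sum_ih_A(X_{i,k})$ satisfies

$$\Phi_{k+1}+a\|\mathbf X_{k+1}-\mathbf X_k\|^2\le(1-a)\Phi_k+\frac an\sum_ih_A^b(X_{i,k}).\tag{5}$$

The right side of (5) is at most $\Phi_k-ae_k$. Hence $\Phi_k$ is nonincreasing and $e_k\to0$.

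**Lemma 3.1.** Suppose Assumption 2.1 holds and the data lie in a bounded set. For every sufficiently small $\tau$, iteration (4) generates a proximal descent sequence. The constants $a,b$ are uniform in the data and $X_0$, and $e_k$ is a fixed linear combination of the squared consensus errors of $(X_{i,k})_i$ and $(D_{i,k})_i$.

*Proof.* See Appendix B. ∎

## 4. Convergence Analysis

We first construct the hard instances in four lemmas. In these lemmas and their proofs, $q$ is a system of size $\ell$ with $\mathcal Z(q)\ne\emptyset$, and $\ell$ exceeds an absolute constant. We use three kinds of constants:

- $O_\ell(t)$ is a quantity of norm at most $\operatorname{poly}(\ell)\,t$.
- $K$ is a constant at most $2^{\operatorname{poly}(\ell)}$, which may change between lines.
- $c$ and $C$ are not subject to any bound in terms of $\ell$.

The first lemma shrinks $\mathcal Z(q)$ to a diameter smaller than every $1/K$.

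**Lemma 4.1.** There are an integer $\nu\le\operatorname{poly}(\ell)$ with $2\nu$ a power of four, a list $\tilde q$ of $\operatorname{poly}(\ell)$ quadratic forms on $\mathbb R^\nu$ with integer coefficients bounded by $K$, and a smooth embedding $w(x,\varsigma)$ of $\mathbb S\times\{\pm1\}$ into an open unit hemisphere, with the following properties.

(a) $\|\tilde q(w(x,\varsigma))\|_1$ is a fixed positive multiple of $\|q(x)\|_1$. The coordinates of $x$ are ratios of coordinates of $w(x,\varsigma)$.

(b) Every unit vector $w$ is within $C\|\tilde q(w)\|_1$ of some $\pm w(x,\varsigma)$.

(c) Fix a unit zero $w^0$ of $\tilde q$. Every unit vector $w$ is within $K\big(2^{-2^{\ell-2}}+\|\tilde q(w)\|_1^{1/2}\big)$ of $w^0$ or $-w^0$.

*Proof.* See Appendix C. ∎

Next we find a subspace whose orthonormal bases of least $\ell_1$ norm correspond to the zeros of $\tilde q$.

**Lemma 4.2.** There is a rational matrix $U_0$ with $\operatorname{poly}(\ell)$ rows and $p_0$ columns, with numerators and denominators bounded by $K$, such that $U_0^\top U_0=g_0I$ for some $g_0\in[\frac12,1]$. There is also an injective, $K$-Lipschitz, rational affine map $ww^\top\mapsto Q(w)$ with $Q(w)\in\mathrm O(p_0)$ and $\|Q(w)-I\|\le\frac14$ for unit $w$. Put
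$$F(Q)=\|U_0Q\|_1,\quad Q_0=Q(w^0),\quad F^*=F(Q_0),\quad v(Q)=\min_{\|w\|=1}\{\|Q-Q(w)\|+\|\tilde q(w)\|_1\}.$$
The following hold for all unit $w$ and all $Q\in\mathrm O(p_0)$.

(a) $F(Q(w))-F^*$ is a fixed positive multiple of $\|\tilde q(w)\|_1$.

(b) $F(Q)\ge F^*+v(Q\Pi)/K$, where $\Pi$ minimizes $\|Q\Pi-I\|$.

(c) For a fixed matrix $G$ with entries in $[-1,1]$, the matrix $Q_0^\top U_0^\top G$ is symmetric and
$$|\langle G,U_0Q\rangle-F^*|\le K\|Q-Q_0\|\,v(Q).$$

*Proof.* See Appendix D. ∎

A perturbation of the data would normally move this subspace and destroy the encoding. We prevent this by determining the subspace through zeros and orthogonality alone. Call a list of nonzero vectors $u_1,\dots,u_J$ *rigid* if the conditions

$$\operatorname{supp}\dot u_l\subseteq\operatorname{supp}u_l\ \text{ for all }l,\qquad\langle\dot u_l,u_m\rangle+\langle u_l,\dot u_m\rangle=0\ \text{ whenever }\langle u_l,u_m\rangle=0\tag{6}$$

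imply that every $\dot u_l$ is a multiple of $u_l$. Repeating members preserves rigidity.

**Lemma 4.3.** Append a suitable number $\operatorname{poly}(\ell)$ of zero rows to $U_0$, and then take sixteen copies of each row. If $E$ is the resulting column space, then $E^\perp$ is spanned by a rigid list of $\operatorname{poly}(\ell)$ integer vectors of norm at most $K$.

*Proof.* See Appendix E. ∎

Turning these vectors into additional principal components gives the main estimate.

**Lemma 4.4.** There are absolute constants $c_0,p_1$ with the following property. Let $p\ge p_1$, $d\ge p^{c_0}$ and $\ell=\lfloor p^{1/c_0}\rfloor$. There are a nonempty bounded open set $\mathcal U$ of positive definite $d\times d$ matrices, a smooth embedding $\Psi:\mathbb S\times\{\pm1\}\to\mathrm{St}(d,p_0)$, a submanifold $\mathcal Y\subset\mathrm{St}(d,p-p_0)$ and constants $\gamma,c,\xi>0$ such that the following hold for every $A\in\mathcal U$.

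(a) For all $(x,\varsigma)$ and $Y\in\mathcal Y$, we have $[\Psi(x,\varsigma)\,|\,Y]\in\mathcal M$ and
$$h_A([\Psi(x,\varsigma)\,|\,Y])=H_A(Y)+\gamma\|q(x)\|_1,$$
where $H_A$ is smooth. The image of $\Psi$ has diameter at most $\frac12$. The coordinates of $x$ lie in the field generated by the entries of $\Psi(x,\varsigma)$.

(b) $H_A$ has a unique minimizer $Y_A$, and $H_A(Y_A)=h_A^*$. The set $\{H_A\le h_A^*+\xi\}$ lies in a fixed compact coordinate ball of $\mathcal Y$, on which $H_A$ is $c$-strongly convex.

(c) If $X\in\mathcal M$ and $h_A(X)\le h_A^*+\xi$, then there are $\Pi$, $(x,\varsigma)$ and $Y\in\mathcal Y$ with

$$h_A(X)\ge H_A(Y)+c\big(\|X\Pi-[\Psi(x,\varsigma)\,|\,Y]\|+\|q(x)\|_1\big).\tag{7}$$

*Proof.* See Appendix F. ∎

From now on $c_0$ and $p_1$ are these constants, with $p_1$ enlarged when necessary.

**Theorem 4.1.** Let $p\ge p_1$ and $d\ge p^{c_0}$, and let $q$ be a system of size at most $p^{1/c_0}$ with $\mathcal Z(q)\neq\emptyset$. For all $A$ in a nonempty open set,
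$$\mathcal S_A=\{[\Psi(x,\varsigma)\,|\,Y_A]\,\Pi:\ x\in\mathcal Z(q),\ \varsigma=\pm1,\ \Pi\text{ arbitrary}\}.$$
In particular, taking $q=0$, problem (1) has infinitely many global minimizers throughout an open set of data.

*Proof.* These points are minimizers by Lemma 4.4(a),(b). By (7) there are no others. ∎

**Theorem 4.2.** Suppose Assumption 2.1 holds, $p\ge p_1$ and $d\ge p^{c_0}$. Put $N=2^{\lfloor p^{1/c_0}\rfloor-1}$. For every sufficiently small $\tau$, there is a nonempty open set of tuples $(A_1,\dots,A_n,X_0)$, with every $A_i$ positive definite, on which iteration (4) behaves as follows. Every accumulation point of every $X_{i,k}$ is a global minimizer. However, for some $c>0$ and all $k\ge1$,

$$\max_i\operatorname{dist}(X_{i,k},\mathcal S_A)\ge c\,k^{-1/(N-2)},\qquad\frac1n\sum_ih_A(X_{i,k})-h_A^*\ge c\,k^{-N/(N-2)}.$$

*Proof.* See Appendix G. ∎

The next theorem limits how degenerate generic data can be.

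**Theorem 4.3.** Let $d\ge p\ge1$. Put $N=2$ if $p\le3$ and $N=2\cdot9^{p^4}$ otherwise. For almost every symmetric $A$, the following holds at every local minimizer $X^*$ of (1). Let $\mathcal S^*$ be the set of local minimizers with value $h_A(X^*)$. For $X\in\mathcal M$ near $X^*$,

$$\operatorname{dist}(X,\mathcal S^*)^N\le C\big(h_A(X)-h_A(X^*)\big).\tag{8}$$

Every proximal descent sequence with $X_{i,k}\to X^*$ for all $i$ satisfies
$$\Phi_k-h_A(X^*)=\mathcal O(1/k),\qquad \max_i\operatorname{dist}(X_{i,k},\mathcal S^*)=\mathcal O(k^{-1/N}).$$
If $p\le3$, it converges to $X^*$ R-linearly.

*Proof.* See Appendix H. ∎

Finally, we turn to Definition 2.1.

**Theorem 4.4.** Let $p\ge p_1$ and $d\ge p^{c_0}$. There are a nonempty open set $\mathcal U$ of positive definite matrices, a number $\epsilon_0>0$ and a prime $P>p$ with the following property. If $A\in\mathcal U$ and $X\in\mathcal M$ satisfy

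$$h_A(X)\le h_A^*+\epsilon_0,\qquad\operatorname{res}(X)\le\epsilon_0,\tag{9}$$

then the field generated by the entries of $X$ contains $2^{1/P}$.

Consequently, suppose $W$, $X_0$ and the stepsizes are rational, and that the projections taken are unique. For all rational local data with mean in $\mathcal U$, and for almost all real local data with mean in $\mathcal U$, no iterate of (3) or (4) satisfies (9).

*Proof.* See Appendix I. ∎

**Remark 4.1.** The hard instances are easy for ordinary PCA. After rescaling, their covariance matrices have $p$ eigenvalues near $2$ and the others near $1$, and the construction works for every sufficiently small penalty weight. The degeneracy lies entirely in the choice of basis. Indeed, inequality (20) below shows that the optimal subspace is generically unique with quadratic growth, and its proof works for any continuous penalty. The row-sparse $\ell_{2,1}$ benchmark of [1] depends only on the subspace, so it has no such degeneracy.

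## 5. Conclusion

For SPCA with many components, sublinear convergence, nonisolated minimizers and failure of $\epsilon$-stationarity all survive perturbation of the data. A proof of linear convergence therefore needs a hypothesis that excludes a set of positive measure. The generic rate exponent is controlled by the number of components alone, and convergence to local minimizers is generically linear for up to three components.

Our open sets are small and the constants $c_0,p_1$ are large. We make no claim about how likely these sets are under a particular statistical model. We also do not claim that (3) satisfies Definition 3.1; it is covered only by Theorem 4.4. The least $p$ for which generic linear convergence fails lies between $4$ and $p_1$ and remains unknown.

## Appendix A. Proof of Lemma 2.1

(a) Take a polar factor $X'$ of $\mathcal P_EX$ with columns in $E$. It is a nearest Stiefel matrix to $\mathcal P_EX$, so $\|X'-\mathcal P_EX\|\le\|X-\mathcal P_EX\|$.

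(b) Let $u$ be a unit vector whose largest entry in magnitude is $u_1$, and put $\rho=\sum_{j>1}|u_j|$. Then $\|u\|_1^2-1\ge2|u_1|\rho\ge2\rho/\sqrt p$, so $\rho\le p(\|u\|_1-1)$. Moreover, $u$ is within $2\rho$ of a signed coordinate vector.

If the sum in (b) is at most $1/(10p)$, the vectors obtained in this way from the rows in $\mathcal I$ are orthogonal. We then apply (a) to the remaining rows. Otherwise the claim is trivial, since $\mathrm O(p)$ has diameter $2\sqrt p$.

(c) Write $\nabla\phi(S)=S\Lambda$ with $\Lambda$ symmetric. The polynomial $\phi(X)-\frac12\langle\Lambda,X^\top X-I\rangle$ agrees with $\phi$ on $\mathcal M$ and has zero Euclidean gradient at $S$. Apply the mean value inequality. ∎

## Appendix B. Proof of Lemma 3.1

In this proof $C$ is independent of $\tau$. We omit $k$ and mark the next iterate by $+$. Let $\chi$ and $\psi$ be the norms of the deviations of $(X_i)_i$ and $(D_i)_i$ from their means. Put
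$$\eta_i=\eta(X_i,D_i),\qquad s^2=\sum_i\|\eta_i\|^2,\qquad V_i=\sum_jw_{ij}X_j+\theta\eta_i.$$

The mean of the $D_i$ equals the mean of the $\nabla f_i(X_i)$, so $\|D_i+AX_i\|\le C(\chi+\psi)$. Also,
$$\psi^+\le\sigma\psi+C\|\mathbf X^+-\mathbf X\|,\qquad\|\mathbf X^+-\mathbf X\|\le C(\chi+s).$$
Since $\mathcal M$ is compact, the $D_i$ stay bounded. Hence $s\le C\tau$.

The normal component of $V_i-X_i$ at $X_i$ has norm at most $C\chi^2$. Thus $\|X_i^+-V_i\|\le C(\chi^2+s^2)$ and
$$\chi^+\le\sigma\chi+s+C(\chi^2+s^2).$$
Initially $\chi=0$. For small $\tau$, induction gives $\chi\le C\tau$ and $\chi^+\le\frac{1+\sigma}2\chi+Cs$.

Since $\theta\le w_{ii}$, each $V_i$ is a convex combination of the $X_j$ and $X_i+\eta_i$. The function $h_A$ is a quadratic plus a convex function, so
$$\sum_ih_A(X_i^+)\le(1-\theta)\sum_ih_A(X_i)+\theta\sum_ih_A(X_i+\eta_i)+C(\chi^2+s^2).$$
For $Z\in\mathcal M$, compare $\eta_i$ in its subproblem with the tangent component of $Z-X_i$. With $b=1/\tau$ and $\tau$ small, this gives
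$$h_A(X_i+\eta_i)\le h_A^b(X_i)-\frac{\|\eta_i\|^2}{2\tau}+C(\chi^2+\psi^2+s^2).$$

By Young's inequality, for some $a\in(0,\theta/2]$,
$$(\chi^+)^2\le(1-2a)\chi^2+Cs^2,\qquad(\psi^+)^2\le(1-2a)\psi^2+C(\chi^2+s^2).$$
Set $e=C_1\chi^2+C_2\psi^2$. Given any $C_3$, we can choose $C_2$ and then $C_1$ so that
$$e^+\le(1-a)e-C_3(\chi^2+\psi^2)+Cs^2.$$
Add these estimates, taking $C_3$ large and then $\tau$ small. We obtain
$$\Phi^++\|\mathbf X^+-\mathbf X\|^2\le(1-a)e+\frac1n\sum_i\big[(1-\theta)h_A(X_i)+\theta h_A^b(X_i)\big].$$
This implies (5), because $h_A^b\le h_A$ and $a\le\theta$. ∎

## Appendix C. Proof of Lemma 4.1

Write $w=(w_0,t_1,\dots,t_\ell,z,y,u)$. Here $y$ has the dimension of $x$, and $u$ pads the total dimension to $\nu$. Let $\tilde q$ consist of the structural forms

$$2t_1w_0-w_0^2,\quad t_{i+1}w_0-t_i^2\ (i<\ell),\quad t_\ell w_0-t_\ell^2-z^2,\quad\|y\|^2-t_\ell^2,\quad u_jw_0,\quad u_j^2,$$

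together with the forms $t_\ell^2q_j(y/t_\ell)$. Put $t_i^*=2^{-2^{i-1}}$, and let $w(x,\varsigma)$ be the normalization of
$$\big(1,\ t^*,\ \varsigma\sqrt{t_\ell^*(1-t_\ell^*)},\ t_\ell^*x,\ 0\big).$$
The norm of this vector is constant on $\mathbb S$, which proves (a).

Let $w$ be a unit vector and put $\delta=\|\tilde q(w)\|_1$. Summing the structural forms gives $1\le w_0^2+2\sqrt\ell\,|w_0|+4\delta$. We may assume $\delta\le\frac18$. Then $|w_0|\ge1/K$, and we can work in the chart $w_0=1$.

In this chart the structural forms other than $u_j^2$ define exactly the two embedded spheres, and their differentials are independent there. The implicit function theorem and compactness give (b).

Induction on $i$ gives $|t_i-t_i^*|\le K\delta$. Hence $z^2+\|y\|^2+\|u\|^2\le K(t_\ell^*+\delta)$. Applying this to both $w$ and $w^0$ proves (c). ∎

## Appendix D. Proof of Lemma 4.2

**Step 1: constraints on single rows and columns.** Put $\mu=2\nu^2$. Index $\mathbb R^\mu$ by triples $(l,\varsigma,i)$ with $l,i\in\mathbb Z_\nu$ and $\varsigma=\pm1$. Let $(\varepsilon_{jl})$ be a Hadamard matrix of order $\nu$ with $\varepsilon_{0l}=1$. Define a matrix $H$ whose rows $(j,+,i)$ and $(j,-,i)$ are
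$$(2\nu)^{-1/2}\sum_{l,\varsigma}\varepsilon_{jl}\,e_{(l,\varsigma,i)}^\top\qquad\text{and}\qquad(2\nu)^{-1/2}\sum_{l,\varsigma}\varsigma\,\varepsilon_{jl}\,e_{(l,\varsigma,i+l)}^\top .$$
This matrix is rational and orthogonal. Set $Z(w)=H\big(I_{2\nu}\otimes(I-2ww^\top)\big)$.

For any $Z$, define $\hat M_{lj}=\sqrt{2\nu}\,Z_{(0,-,0),(l,+,j)}$. Let $\mathcal A$ be the following list of affine functions of $Z$:

- the entries of $H^\top Z$ outside its $2\nu$ diagonal blocks;
- the differences $Z_{(0,+,i),(l,\varsigma,j)}-Z_{(0,+,i),(0,+,j)}$;
- the functions $\hat M_{lj}-\hat M_{jl}$ and $\operatorname{tr}\hat M-\nu+2$;
- the functions $\frac12\langle C_j,I-\hat M\rangle$, where $\tilde q_j(w)=w^\top C_jw$.

Each depends on only one row or one column of $Z$. At $Z(w)$ we have $\hat M=I-2ww^\top$, so $\sum_{a\in\mathcal A}|a(Z(w))|=\|\tilde q(w)\|_1$.

Conversely, let $Z\in\mathrm O(\mu)$ and $\delta=\sum_a|a(Z)|$. The first two groups give $H^\top Z=I\otimes\hat M+O_\ell(\delta)$. Thus $\hat M$ is orthogonal, symmetric and of trace $\nu-2$, all up to $O_\ell(\delta)$. By the spectral theorem it is within $O_\ell(\delta)$ of a reflection $I-2ww^\top$. For this $w$,

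$$\|Z-Z(w)\|+\|\tilde q(w)\|_1\le K\sum_a|a(Z)|.\tag{10}$$

**Step 2: a family near the identity.** Put
$$m=16\mu,\quad p_0=2m,\quad\beta=4^{-\ell},\quad s=\frac{2\beta^3}{1+\beta^6},\quad c=\frac{1-\beta^6}{1+\beta^6},\quad\vartheta=\frac sc.$$
In this appendix $c$ has this fixed value. Let $V=I_\mu\otimes z$, where $z\in\mathbb R^{16}$ has eight entries $\frac14$ and eight entries $-\frac14$. Define
$$P=I-VV^\top,\qquad R(Z)=P+VZV^\top,\qquad\mathcal Q(Z)=\begin{pmatrix}cI&-sR(Z)^\top\\ sR(Z)&cI\end{pmatrix}.$$
Set $\mathcal F=\mathcal Q(\mathrm O(\mu))\subset\mathrm O(p_0)$ and $Q(w)=\mathcal Q(Z(w))$. Note that $R\mathbf 1=R^\top\mathbf 1=\mathbf 1$.

For $y=(y',y'')\in\mathbb R^m\times\mathbb R^m$, define the linear forms
$$\chi_1(y)=\mathbf 1^\top(y'+\vartheta y''),\qquad\chi_2(y)=\mathbf 1^\top(y''-\vartheta y'),\qquad\varphi_j(y)=\chi_1(y)+\chi_2(y)-y_j/c^2.$$
For a matrix in $\mathcal F$, the pair $(\chi_1,\chi_2)$ equals $(1/c,0)$ on the first $m$ columns and $(0,1/c)$ on the others. The form $\varphi_j$ vanishes on column $j$ and is at least $\frac12$ on every other column.

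Each $a\in\mathcal A$ can be read from one column of $\mathcal Q(Z)$. Suppose $a(Z)=\langle\alpha,Ze_i\rangle-\alpha_0$, and choose $j$ with $V_{ji}=\frac14$. Then $a(Z)$ is the value on column $j$ of
$$4\langle\alpha,V^\top y''\rangle/s-\alpha_0y_j/c.$$
For a function of row $i$, use $-4\langle\alpha,V^\top y'\rangle/s-\alpha_0y_{m+j}/c$ on column $m+j$. Call the column used $j(a)$. Divide all these forms by a common integer at most $K$, to obtain forms $\psi_a$ of norm at most $\frac12$.

**Step 3: the matrix $U_0$.** A pair $(\varphi,\psi)$ of linear forms contributes the two rows $(\varphi\pm\psi)/2$ to $U_0$. It adds $\max\{|\varphi(y)|,|\psi(y)|\}$ to $\|U_0y\|_1$, and it adds $(\varphi\varphi^\top+\psi\psi^\top)/2$ to $U_0^\top U_0$. We use four kinds of pairs.

1. $(\beta^2\chi_2,\ y_i)$ for $i\le m$, and $(\beta^2\chi_1,\ y_i)$ for $i>m$.
2. $(\beta\chi_2,\ \beta\psi/4)$ for each coordinate $\psi$ of $P(y''-\vartheta y')$, and $(\beta\chi_1,\ \beta\psi/4)$ for each coordinate $\psi$ of $P(y'+\vartheta y'')$.
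3. $(\beta^5\varphi_{j(a)},\ \beta^5\psi_a)$ for each $a\in\mathcal A$.
4. $\big(\sqrt\beta\,\varepsilon,\ (u_ie_j-u_je_i)/\sqrt{p_0}\big)$ for all $i<j$, all rows $\varepsilon$ of a Hadamard matrix of order $p_0=(8\nu)^2$, and all forms $u$ occurring in kinds 1–3 other than the $y_i$, counted with multiplicity.

Lagrange's identity reads
$$uu^\top+\sum_{i<j}(u_ie_j-u_je_i)(u_ie_j-u_je_i)^\top=\|u\|^2I.$$
Hence $U_0^\top U_0=g_0I$ with $g_0=\frac12+O_\ell(\beta)$.

We now bound each maximum from below on each column $j$. If $\varphi$ vanishes on column $j$ throughout $\mathcal F$, we use $|\psi|$. Otherwise we use $\pm\varphi$, with the sign that $\varphi$ has there on $\mathcal F$. In kind 1 with $i=j$, we use $y_j$ in place of $|y_j|$. All these bounds are equalities on $\mathcal F$, because $|\varphi|\ge|\psi|$ wherever $\varphi$ does not vanish.

Write $Q=\begin{pmatrix}D_1&B\\ C&D_2\end{pmatrix}$. Let $\delta_1$ be the total $\ell_1$ norm of the off-diagonal entries of $D_1$ and $D_2$, and put
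$$\delta_2=\|P(C-\vartheta D_1)\|_1+\|P(B+\vartheta D_2)\|_1.$$
We obtain

$$F(Q)\ge F_0(Q)+\beta^5\sum_a|\psi_a(Qe_{j(a)})|,\qquad F_0=L+\delta_1+\tfrac\beta4\delta_2,\tag{11}$$

with equality on $\mathcal F$. The linear part is
$$L(Q)=\omega\operatorname{tr}Q+m(\beta+\beta^2)\big[\chi_1(Q\mathbf 1')+\chi_2(Q\mathbf 1'')\big]+\beta^5\sum_a\sum_{i\ne j(a)}\varphi_{j(a)}(Qe_i).$$
Here $\mathbf 1',\mathbf 1''$ are the indicator vectors of the two halves, and $\omega=1+O_\ell(\sqrt\beta)\in[1,2]$.

On $\mathcal F$, the trace and the vectors $Q\mathbf 1'$, $Q\mathbf 1''$ are constant, and the last inner sum equals $\varphi_{j(a)}(Q\mathbf 1)$. So $L$ is constant on $\mathcal F$, and its value is $F^*$. This proves (a).

**Step 4: the local estimate.** Let $Q\in\mathrm O(p_0)$ satisfy $\|Q-I\|\le r:=\beta^{3/2}$. Put $\delta=\delta_1+\delta_2=O_\ell(r)$ and $T=CD_1^{-1}=O_\ell(r)$. Orthogonality gives
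$$B=-T^\top D_2,\qquad(D_1D_1^\top)^{-1}=I+T^\top T,\qquad(D_2D_2^\top)^{-1}=I+TT^\top.$$
Both $P(T-\vartheta I)$ and $(T-\vartheta I)P$ are $O_\ell(\delta)$. Hence $T=\vartheta R(Z)+O_\ell(\delta)$ with $Z=V^\top TV/\vartheta$.

Put $\Xi=\vartheta^2(Z^\top Z-I)$, and split $D_1=\Delta+\Omega$ into its diagonal and off-diagonal parts. Expanding the second identity gives
$$V\Xi V^\top=(\Delta^{-2}-c^{-2}I)-\Omega-\Omega^\top+O_\ell(r\delta).$$
The off-diagonal entries of $V\Xi V^\top$ have $\ell_1$ norm at least $15\|\Xi\|_1$, and its diagonal has $\ell_1$ norm at most $\|\Xi\|_1$. Also $|t^{-2}-c^{-2}|\ge2|t-c|$ for $t\in(0,1]$. Therefore
$$\|\Xi\|_1\le\tfrac2{15}\|\Omega\|_1+O_\ell(r\delta),\qquad\|\Delta-cI\|_1\le\tfrac1{15}\|\Omega\|_1+O_\ell(r\delta).$$
The same argument applies to $D_2$. Since $Z$ is within $\|\Xi\|/\vartheta^2$ of $\mathrm O(\mu)$, we conclude that
$$\operatorname{tr}Q\ge2mc-\frac{\delta_1}{15}-O_\ell(r\delta),\qquad D_1,D_2=cI+O_\ell(\delta),\qquad\operatorname{dist}(Q,\mathcal F)=O_\ell(\delta/\vartheta).$$

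The vector $Q\mathbf 1'=(D_1\mathbf 1,TD_1\mathbf 1)$ is within $O_\ell(\delta)$ of $(c\mathbf 1,s\mathbf 1)$. The latter maximizes $\chi_1$ on the sphere of radius $\sqrt m$, so $\chi_1(Q\mathbf 1')=m/c-O_\ell(\delta^2)$. The same holds for $\chi_2(Q\mathbf 1'')$. The last term of $L$ differs from its value on $\mathcal F$ by $O_\ell(\beta^5\delta/\vartheta)=O_\ell(\beta^2\delta)$. Consequently,

$$F_0(Q)-F^*\ge\tfrac{13}{15}\delta_1+\tfrac\beta4\delta_2-O_\ell(r\delta)\ge\tfrac\beta8\delta\ge\operatorname{dist}(Q,\mathcal F)/K.\tag{12}$$

Let $\mathcal Q(Z')$ be a nearest point of $\mathcal F$ to $Q$. By (11) and (12), $\sum_a|a(Z')|\le K(F(Q)-F^*)$. Now (10) gives (b) in this neighborhood.

**Step 5: the global estimate and the multiplier.** The pairs of kind 1 contribute $\|Q\|_1+O_\ell(\beta^2)$ to $F$. The remaining contribution is $O_\ell(\sqrt\beta)$-Lipschitz and invariant under $Q\mapsto Q\Pi$. Also $F^*=F(I)+O_\ell(\beta^3)$. Lemma 2.1(b) yields
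$$F(Q)-F^*\ge\frac{\min_\Pi\|Q\Pi-I\|}{\operatorname{poly}(\ell)}-O_\ell(\beta^2).$$
This is at least $\beta^2$ when the minimum exceeds $r$. Since $v\le2\sqrt{p_0}$, part (b) follows.

By construction, $F_0(Q)=\max_{G\in\mathcal G}\langle G,U_0Q\rangle$ for a polytope $\mathcal G$ of matrices with entries in $[-1,1]$. Each $\langle G,U_0\,\cdot\,\rangle$ equals $F^*$ on $\mathcal F$.

By (12), $Q_0$ is a local minimizer of $F_0$ on $\mathrm O(p_0)$. Hence $\max_G\langle G,U_0Q_0\Theta\rangle\ge0$ for every skew $\Theta$. By separation, some $G\in\mathcal G$ makes $Q_0^\top U_0^\top G$ symmetric. Apply Lemma 2.1(c) to $Q$ and its nearest point in $\mathcal F$. Since $\operatorname{dist}(Q,\mathcal F)\le\min\{v(Q),\|Q-Q_0\|\}$, this proves (c). ∎

## Appendix E. Proof of Lemma 4.3

Let $\mathcal H$ consist of all nonzero $\{0,\pm1\}$ vectors in $E^\perp$ with at most six nonzero entries. It has $\operatorname{poly}(\ell)$ members. If $i'$ is another copy of row $i$, then $e_i-e_{i'}\in E^\perp$. Thus any signs on two or three coordinates can be completed to a member of $\mathcal H$, using any unused copies of those rows.

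We first show that $\mathcal H$ is rigid. Suppose (6) holds. For $u\in\mathcal H$ with distinct $i,j\in\operatorname{supp}u$, put
$$b_{ij}(u)=u_iu_j\Big(\frac{\dot u_i}{u_i}-\frac{\dot u_j}{u_j}\Big).$$
Suppose the supports of $u$ and $u'$ meet exactly in $\{i,j\}$ and $u_iu_j=-u_i'u_j'$. Then $u\perp u'$, and (6) says that $b_{ij}(u)=b_{ij}(u')$.

Two vectors with the same value of $u_iu_j$ have a common partner of this kind, because together they occupy at most ten coordinates and each row has sixteen copies. Hence $b_{ij}(u)=b_{ij}$ does not depend on $u$.

Now take a third coordinate $k$, and vectors with signs $(+,+,+)$ and $(+,+,-)$ on $(i,j,k)$. They give
$$b_{ij}+b_{jk}+b_{ki}=0,\qquad b_{ij}-b_{jk}-b_{ki}=0.$$
So $b_{ij}=0$, and $\mathcal H$ is rigid.

By Cramer's rule, $\ker U_0^\top$ has a basis of integer vectors bounded by $K$. Extend each basis vector $u$ by entries on the appended zero rows. These entries are two copies of each power of two up to $\|u\|_\infty$, and the partial sums of the binary expansions of all $|u_i|$. Every magnitude greater than one is then the sum of two smaller magnitudes at distinct coordinates. Place the extended vector on the first copy of each row.

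A relation $|u_i|=|u_j|+|u_k|$ says that $u$ is orthogonal to
$$\operatorname{sgn}(u_i)(e_i-e_{i'})-\operatorname{sgn}(u_j)(e_j-e_{j'})-\operatorname{sgn}(u_k)(e_k-e_{k'})\in\mathcal H.$$
The relations $|u_i|=|u_j|$ between entries of magnitude one are expressed in the same way. Since $\mathcal H$ is rigid, (6) forces $\dot u$ to satisfy the same linear relations. They determine it up to scale.

These vectors and $\mathcal H$ therefore form a rigid list. It spans $E^\perp$, because $\mathcal H$ contains the differences of copies and the coordinate vectors of the zero rows. ∎

## Appendix F. Proof of Lemma 4.4

**Step 1: the additional components.** Let $U$ be the enlarged matrix of Lemma 4.3 divided by $4\sqrt{g_0}$, so that $U^\top U=I$. Enlarge $G$ in the same way, without scaling. Lemma 4.2 remains valid with $U$ in place of $U_0$, and we use $F,F^*,G$ in this sense.

For a large absolute $c_0$, the rigid list has at most $p-p_0$ members. Repeat members until there are exactly $J=p-p_0$. Call the existing rows *shared*, and build $Y_0\in\mathbb R^{d\times J}$ as follows.

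- Put $u_l$ on the shared rows of column $l$.
- For each $l<m$ with $\langle u_l,u_m\rangle\ne0$, add a *correction row* with entry $1$ in column $l$ and entry $-\langle u_l,u_m\rangle$ in column $m$.
- Scale each column to norm $1/\sqrt2$. Give it $L^2$ *private rows*, on which it has entries $1/(\sqrt2L)$ and the other columns vanish.

Here $L$ is a sufficiently large polynomial in $p$ and in the number $d_1$ of shared and correction rows. At most $p^{c_0}$ rows are used. We extend $Y_0$ and $U$ by zeros to $d$ rows. Then $S_0=[U\,|\,Y_0]$ and $S=[UQ_0\,|\,Y_0]$ belong to $\mathcal M$. Put $e(X)=\|(I-SS^\top)X\|$.

Let $\mathcal Y$ consist of the $Y\in\mathrm{St}(d,J)$ that have the sign pattern of $Y_0$ and whose column $l$ is a multiple of $u_l$ on the shared rows. Orthogonality determines one entry of each correction row smoothly from the remaining parameters. The unit norm conditions are transversal, because columns can be rescaled. So $\mathcal Y$ is a manifold.

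The columns of $Y\in\mathcal Y$ are orthogonal to $E$. Write column $l$ as $\sum_m\alpha_mY_0e_m+z$ with $z\perp\operatorname{range}S$. The private rows give $|\alpha_m|\le\sqrt2\|z\|$ for $m\ne l$, and the signs give $\alpha_l>0$. Therefore

$$\|Y-Y_0\|\le K\,e(Y)\qquad(Y\in\mathcal Y).\tag{13}$$

**Step 2: the zeros determine the subspace.** Call an entry *allowed* if it lies on a shared row of the first $p_0$ columns, or on the support of $Y_0$ in the last $J$ columns. Let $\varrho(X)$ be the Frobenius norm of the other entries. We claim that for $X\in\mathcal M$ with $\|X-S\|\le1/K$ there is

$$X'=[UQ\,|\,Y],\quad Q\in\mathrm O(p_0),\ Y\in\mathcal Y,\qquad\text{with}\quad\|X-X'\|\le K\varrho(X).\tag{14}$$

Delete the entries that are not allowed. Write the shared part of column $p_0+l$ as $\alpha_l(u_l+z_l)$ with $z_l\perp u_l$. For orthogonal pairs $u_l,u_m$,
$$|\langle z_l,u_m\rangle+\langle u_l,z_m\rangle+\langle z_l,z_m\rangle|\le K\varrho.$$
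By rigidity, the linear terms together with the forms $\langle z_l,u_l\rangle$ define an injective map. Its integer matrix has polynomial size and entries bounded by $K$, so its least singular value is at least $1/K$. Thus $\|z\|\le K(\varrho+\|z\|^2)$. This gives $\|z\|\le K\varrho$ in a neighborhood of radius $1/K$.

Remove the $z_l$, adjust one entry of each correction row, and normalize. This produces $Y\in\mathcal Y$ at cost $K\varrho$. The first $p_0$ columns of $X$ are orthogonal to $Y$ up to $K\varrho$. Since the $u_l$ span $E^\perp$ on the shared rows, these columns are within $K\varrho$ of $E$. Lemma 2.1(a) completes the proof of (14).

**Step 3: the data.** Let $\Gamma\in\mathbb R^{d\times p}$ equal $G$ on the allowed entries of the first $p_0$ columns, $\operatorname{sgn}Y_0$ on the other allowed entries, and zero elsewhere. The leading $p_0\times p_0$ block of $S^\top\Gamma$ is symmetric, and all off-diagonal entries of $S^\top\Gamma$ have magnitude at most $\sqrt{d_1}$.

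For $i>p_0$ and $j<i$, put a constant in column $j$ of $\Gamma$ on the private rows of column $i$. This changes only $(S^\top\Gamma)_{ij}$, by $L/\sqrt2$ times the constant. Constants of magnitude at most $\frac12$ therefore make $S^\top\Gamma$ symmetric. With this $\Gamma$, define
$$\Gamma_\perp=(I-SS^\top)\Gamma,\qquad B=\Gamma_\perp S^\top+S\Gamma_\perp^\top,\qquad A_0=\kappa(I+SS^\top)+B,$$
where $\kappa$ will be large. On $\mathcal M$ we have $h_{A_0}=h_B+\frac\kappa2e^2-\kappa p$. The function
$$\phi(X)=\langle\Gamma,X\rangle-\tfrac12\operatorname{tr}(X^\top BX)$$
has Euclidean gradient $SS^\top\Gamma$ at $S$, so its Riemannian gradient vanishes there.

For any $A$, put $H_A(Y)=h_A([UQ_0\,|\,Y])$. The quadratic term depends only on the column space, so

$$h_A([UQ\,|\,Y])=H_A(Y)+F(Q)-F^*.\tag{15}$$

With $\Psi(x,\varsigma)=UQ(w(x,\varsigma))$, Lemmas 4.1 and 4.2 now give (a). For the statement on fields, note that $\sqrt{g_0}\,U$ is rational and that $Q(w)_{11}$ is a nonzero rational constant by Appendix D. So $Q(w)$, then $ww^\top$, and then $x$ are rational functions of $\Psi$.

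**Step 4: the local inequality.** Let $\|X-S\|\le\omega$, and take $X'$ from (14). The difference $h_B(X)-\phi(X)=\|X\|_1-\langle\Gamma,X\rangle$ is a sum of nonnegative entrywise terms. The entries that are not allowed contribute at least $\varrho/2$.

Let $\rho(X)\ge0$ be the contribution of the allowed entries of the first $p_0$ columns. It is $K$-Lipschitz, and $\rho(X')=F(Q)-\langle G,UQ\rangle$. For a suitable $t=1/K$,
$$\rho(X)\ge t\rho(X)\ge t\rho(X')-\varrho/8.$$
By Lemma 2.1(c), $\phi(X)\ge\phi(X')-K\omega\varrho$. Since $U^\top BU=0$, we have $\phi(X')=H_B(Y)+\langle G,UQ\rangle-F^*$. Hence
$$h_B(X)\ge H_B(Y)+\big(\tfrac38-K\omega\big)\varrho+t\big(F(Q)-F^*\big)+(1-t)\big(\langle G,UQ\rangle-F^*\big).$$
By Lemma 4.2(b),(c), the last two terms total at least $(t/K-K\omega)v(Q)$. For a suitable $\omega=1/K$, independent of $\kappa$, we obtain

$$h_B(X)\ge H_B(Y)+\varrho/4+v(Q)/K.\tag{16}$$

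Since $H_B(Y)=\phi([UQ_0\,|\,Y])$, Lemma 2.1(c) also gives $H_B(Y)\ge H_B(Y_0)-K\|Y-Y_0\|^2$. By (13) and (14), $\|Y-Y_0\|\le K(e(X)+\varrho)$, and $\varrho\le\omega$. After decreasing $\omega$ by a factor $K$, the following hold for all large $\kappa$:

$$\begin{aligned}H_{A_0}(Y)&\ge H_{A_0}(Y_0)+\|Y-Y_0\|^2&&(Y\in\mathcal Y),\\ h_{A_0}(X)&\ge h_{A_0}(S)+\tfrac\kappa4e(X)^2+\varrho(X)/8&&(\|X-S\|\le\omega).\end{aligned}\tag{17}$$

**Step 5: localization.** For $O\in\mathrm O(p)$, the private rows contribute $\frac L{\sqrt2}\sum_{i>p_0}\|O_i\|_1$ to $\|S_0O\|_1$. The contribution of the other rows is $\sqrt{d_1p}$-Lipschitz in $O$. By Lemma 2.1(b) and the choice of $L$, there are $Q\in\mathrm O(p_0)$ and $\Pi$ with
$$\|S_0O\|_1\ge F(Q)+\|Y_0\|_1+\|O-\operatorname{diag}(Q,I)\Pi\|.$$

Let $X$ minimize $h_{A_0}$. By Lemma 2.1(a), choose $O$ with $\|X-S_0O\|\le2e(X)$. Since $S_0^\top BS_0=0$, we have $h_B(X)\ge\|S_0O\|_1-Ke(X)$. The unused zero rows only increase the left side, so this $K$ is independent of $d$. Comparing $X$ with $S$ gives
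$$\tfrac\kappa2e(X)^2+\big(F(Q)-F^*\big)+\|O-\operatorname{diag}(Q,I)\Pi\|\le Ke(X).$$
Thus $e(X)$ and each term on the left are at most $K/\kappa$. By Lemmas 4.2(b) and 4.1(c), some $\Pi'$ satisfies
$$\|X\Pi'-S\|\le K\big(\kappa^{-1/2}+2^{-2^{\ell-2}}\big).$$
This is at most $\omega/2$ for large $\ell$ and $\kappa$, since $K/\omega\le2^{\operatorname{poly}(\ell)}$. By (17), $e(X\Pi')=\varrho(X\Pi')=0$.

**Step 6: perturbing the data.** Fix such a $\kappa$ with $A_0$ positive definite. Let $\mathcal U$ be a small ball around $A_0$ and let $\xi$ be small. By compactness, every $X$ with $h_A(X)\le h_A^*+\xi$ is then as close as we wish to a minimizer of $h_{A_0}$. After a signed permutation, $\|X-S\|\le\omega$, and $e(X)$ and $\varrho(X)$ are as small as we wish.

Up to a constant, $h_A-h_B$ equals $\frac\kappa2e(X)^2-\frac12\operatorname{tr}(X^\top(A-A_0)X)$ on $\mathcal M$. This function has arbitrarily small gradient on the segment from $X$ to $X'$. By (14), it changes by at most $\varrho/8$ along the segment. Its value at $X'$ does not depend on $Q$. Thus (16) gives
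$$h_A(X)\ge H_A(Y)+\varrho/8+v(Q)/K.$$
Together with (14) and Lemma 4.1(a),(b), this proves (c). It also shows that $h_A^*=\min_{\mathcal Y}H_A$.

By (17), $Y_0$ minimizes $H_{A_0}$ with quadratic growth on all of $\mathcal Y$. Part (b) follows by continuity, after shrinking $\mathcal U$ and $\xi$. ∎

## Appendix G. Proof of Theorem 4.2

Put $m=\ell-1$, so that $N=2^m$. Apply Lemma 4.4 in the variables $(x_0,\dots,x_m)$ to
$$q=(x_2-x_1^2,\ \dots,\ x_m-x_{m-1}^2,\ x_m^2).$$
The zeros on $\mathbb S$ are $\pm e_0$. Through each passes a curve $x(u)\in\mathbb S$ with $x_j=u^{2^{j-1}}$ for $j\ge1$, and $\|q(x(u))\|_1=u^N$. If $\|q(x)\|_1$ is small, then $u=x_1$ satisfies $\|x-x(u)\|+u^N\le C\|q(x)\|_1$ on one of the two curves.

A locally Lipschitz semialgebraic function has finitely many stationary values [17]. The gap between $h_A^*$ and the next stationary value, capped at one, is thus a positive semialgebraic function of $A$. We shrink $\mathcal U$ to a nonempty open set on which this gap is bounded below. Constants in the next paragraph are uniform on $\mathcal U$.

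**The landscape.** Put $g=h_A-h_A^*$. Let $D(X)$ be the least distance between the first $p_0$ columns of $X\Pi$ and one of the four points $\Psi(\pm e_0,\varsigma)$, over all $\Pi$. This function is $1$-Lipschitz, independent of $A$, and at most $\operatorname{dist}(X,\mathcal S_A)$.

If $g(X)$ is small, (7) provides $\Pi,u,\varsigma,Y$ with
$$H_A(Y)-h_A^*\le g(X),\qquad\|X\Pi-[\Psi(x(u),\varsigma)\,|\,Y]\|+u^N\le Cg(X).$$
Since $\Psi$ is an embedding whose image has diameter at most $\frac12$,
$$c|u|-Cg(X)\le D(X)\le C|u|+Cg(X).$$

Move $Y$ a small fixed fraction $t$ towards $Y_A$ in the coordinate ball, and call the result $\tilde Y$. By Lemma 4.4(b),
$$H_A(\tilde Y)-h_A^*\le(1-t)g(X),\qquad\|\tilde Y-Y\|^2\le Ct^2g(X).$$
Use $Z=[\Psi(x(u),\varsigma)\,|\,\tilde Y]\Pi^{-1}$ in the definition of $h_A^b$. For all sufficiently small $g(X)$, this gives

$$h_A^b(X)-h_A^*\le(1-c)g(X)+CD(X)^N,\qquad D(X)^N\le Cg(X).\tag{18}$$

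**The iterates.** Consider a proximal descent sequence. Put $g_k=\Phi_k-h_A^*$ and $D_k=(\sum_iD(X_{i,k})^2)^{1/2}$. If $g_0$ is small, then (18) applies at every iterate. By (5),

$$g_{k+1}\le(1-2c_1)g_k+C_1D_k^N,\qquad a|D_{k+1}-D_k|^2\le g_k-g_{k+1},\qquad D_k^N\le Cg_0,\tag{19}$$

with $c_1\in(0,\frac12)$. Fix $\Lambda\ge C_1/c_1$, and suppose that $D_k>0$ and $g_k\le\Lambda D_k^N$. Then
$$g_{k+1}\le(1-c_1)\Lambda D_k^N,\qquad D_{k+1}\ge D_k\big(1-\sqrt{\Lambda/a}\,D_k^{N/2-1}\big).$$
Since $N\ge4$, there is $\xi'>0$ such that $g_0<\xi'$ implies $D_{k+1}^N\ge(1-c_1)D_k^N$. By induction, if $g_0<\min\{\xi',\Lambda D_0^N\}$, then for all $k$
$$g_k\le\Lambda D_k^N,\qquad D_{k+1}\ge D_k/2>0.$$

Take $k$ with $D_k\le D_0/2$, and let $j<k$ be the last index with $D_j\ge2D_k$. Then $D_j\le4D_k$. By (19) and the Cauchy–Schwarz inequality,
$$D_k^2\le(D_j-D_k)^2\le\frac{kg_j}a\le\frac{k\Lambda(4D_k)^N}a.$$
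Hence $D_k\ge ck^{-1/(N-2)}$ for all $k\ge1$. This is the first bound of the theorem. The second follows from (18).

Summing (5) shows that $(h_A-h_A^b)(X_{i,k})\to0$. Every accumulation point therefore satisfies $h_A=h_A^b$, and so it is stationary. Its value is at most $h_A^*+n\xi'$. For small $\xi'$ it is a global minimizer.

**The open set.** By Lemma 3.1, the condition $g_0<\min\{\xi',\Lambda D_0^N\}$ is open in $(A_1,\dots,A_n,X_0)$. To see that it can be met, take $A_i=A\in\mathcal U$ and $X_0=[\Psi(x(u),1)\,|\,Y_A]$. Then $e_0=0$, $g_0=\gamma u^N$ and $D_0\ge c|u|$. Choose $\Lambda$ large and then $u\ne0$ small. ∎

## Appendix H. Proof of Theorem 4.3

**Growth in the subspace.** For a closed ball $\mathcal B$ with rational center and radius that meets $\mathcal M$, the function $\phi_{\mathcal B}(A)=-\min_{\mathcal M\cap\mathcal B}h_A$ is finite and convex. By Alexandrov's theorem, such a function has a second-order Taylor expansion almost everywhere. Fix $A$ at which all these countably many functions have one.

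Let $X^*$ be a local minimizer, and put $g=h_A-h_A(X^*)$. Choose $\mathcal B$ with $X^*$ in its interior and $g\ge0$ on $\mathcal M\cap\mathcal B$. The gradient of $\phi_{\mathcal B}$ at $A$ is $\frac12X^*X^{*\top}$. For small symmetric $H$ and $X\in\mathcal M\cap\mathcal B$, the inequality $-h_{A+H}(X)\le\phi_{\mathcal B}(A+H)$ gives
$$g(X)\ge\tfrac12\langle H,XX^\top-X^*X^{*\top}\rangle-C\|H\|^2.$$
Take $H$ to be a small multiple of $XX^\top-X^*X^{*\top}$. Then

$$g(X)\ge c\|XX^\top-X^*X^{*\top}\|^2.\tag{20}$$

Put $F(Q)=\|X^*Q\|_1-\|X^*\|_1=g(X^*Q)$. By Lemma 2.1(a), for $X$ near $X^*$ there is $Q\in\mathrm O(p)$ near $I$ with

$$\|X-X^*Q\|+F(Q)\le C\sqrt{g(X)}.\tag{21}$$

Near $I$, we have $F(Q)=\max_{G\in\partial\|X^*\|_1}\langle X^{*\top}G,Q-I\rangle$. This is a maximum of finitely many linear forms in $Q-I$.

**General $p$.** We use the following bound of Kurdyka and Spodzieja [16]. Near any of its zeros, a polynomial map $\mathcal R$ of degree $\delta$ in $m$ real variables satisfies
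$$\|\mathcal R(y)\|\ge c\operatorname{dist}(y,\mathcal R^{-1}(0))^{\delta(6\delta-3)^{m-1}},$$
whatever the number of its components. We apply it with $\delta=2$ and $m=p^2$, so the exponent is at most $9^{p^2}$.

Starting from $Q$, select the linear forms that are currently positive. Move to a nearest point of $\mathrm O(p)$ at which they and all previously selected forms vanish. The identity is such a point. If the current value of $F$ is $t$, then the move and the next value of $F$ are at most $Ct^{1/9^{p^2}}$.

Each round increases the rank of the selected forms. After at most $p^2$ rounds we reach $\tilde Q$ near $I$ with $F(\tilde Q)=0$. Thus $X^*\tilde Q\in\mathcal S^*$ and $\|Q-\tilde Q\|\le CF(Q)^{1/9^{p^4}}$. With (21), this proves (8).

**The case $p\le3$.** We show that $F(Q)\ge c\|Q-I\|$ near $I$. This is trivial for $p=1$. Otherwise, if it fails, some skew $\Theta\ne0$ has directional derivative $F'(I;\Theta)=0$.

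Along the curves $\exp(t\Theta+t^2\Theta'/2)$, local minimality gives $\max_G\langle X^{*\top}G,\Theta^2+\Theta'\rangle\ge0$ for every skew $\Theta'$. By the minimax theorem, there is $G\in\partial\|X^*\|_1$ such that $\Lambda=X^{*\top}G$ is symmetric and $\langle\Lambda,\Theta^2\rangle\ge0$. If $x_i$ are the columns of $X^*$, then
$$\Lambda_{ii}=\|x_i\|_1>0,\qquad|\Lambda_{ij}|\le\min\{\Lambda_{ii},\Lambda_{jj}\}.$$

For $p=2$, the matrix $\Theta^2$ is a negative multiple of $I$, which is a contradiction. For $p=3$, it is a positive multiple of $uu^\top-I$ with $\|u\|=1$. Then
$$\operatorname{tr}\Lambda\le u^\top\Lambda u\le\Big(\sum_i|u_i|\sqrt{\Lambda_{ii}}\Big)^2\le\operatorname{tr}\Lambda.$$
Equality forces $|\Lambda_{ij}|=\|x_i\|_1$ for all $i,j$. So column $j$ of $G$ equals $\pm\operatorname{sgn}x_i$ on the support of $x_i$, with one sign throughout. It also equals $\operatorname{sgn}x_j$ on the support of $x_j$.

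The nonzero entrywise products of $x_i$ and $x_j$ therefore share a sign. By orthogonality, the supports are disjoint. But then $F'(I;\Theta)=\sum_{i\ne j}\|x_i\|_1|\Theta_{ij}|>0$, again a contradiction. Now (21) gives $g(X)\ge c\|X-X^*\|^2$.

**Rates.** The KL inequality for semialgebraic functions [18] states that $\operatorname{res}\ge c\,g^\alpha$ near $X^*$ for some $\alpha<1$. In particular, $\operatorname{res}^2\ge c\,g^\rho$ with $\rho=2$.

For $p\le3$ we may take $\rho=1$, by the following standard argument (compare [19]). We claim that $\operatorname{res}(X)\|X-X^*\|\ge c\,g(X)$ near $X^*$. If not, curve selection gives a semialgebraic curve $X(t)$, with $\|X(t)-X^*\|=t$, along which $t\operatorname{res}/g\to0$. On this curve $\|X'(t)\|\to1$ and $g\sim ct^\beta$ for some $\beta\ge1$. By (2), $\frac{d}{dt}g\le\operatorname{res}\cdot\|X'(t)\|$, which is a contradiction. The claim and quadratic growth give $\rho=1$.

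For $X$ near $X^*$, let $Z$ minimize $g+2b\|\cdot-X\|^2$ over $\mathcal M\cap\mathcal B$. Then $Z$ is near $X^*$ and $\operatorname{res}(Z)\le4b\|Z-X\|$. Also,
$$g(Z)+b\|Z-X\|^2\le\min\Big\{\tfrac12\big(g(Z)+g(X)\big),\ g(X)-b\|Z-X\|^2\Big\}.$$
Use the first bound if $g(Z)\le g(X)/2$ and the second otherwise. In both cases, $h_A^b(X)\le h_A(X)-c\,g(X)^\rho$.

By (5), the gap $g_k=\Phi_k-h_A(X^*)\ge0$ eventually satisfies $g_{k+1}\le g_k-cg_k^\rho$. Hence $g_k=\mathcal O(1/k)$, and $g_k$ decays geometrically when $\rho=1$. The growth bounds complete the proof. ∎

## Appendix I. Proof of Theorem 4.4

Put $m=\lfloor\ell/2\rfloor-1$, and choose a prime $P\in(2^m,2^{m+1})$. For large $p$ we have $P>p$. Binary expansion gives integers $1=a_1<\dots<a_j=P$, with $j\le2m+1$, such that each $a_i$ with $i>1$ is a sum $a_{i'}+a_{i''}$ of earlier terms.

In the variables $(x_0,\dots,x_j)$, let $q$ consist of
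$$x_i-jx_{i'}x_{i''}\quad(1<i\le j),\qquad2jx_j-1.$$
It has exactly two zeros on $\mathbb S$. They are given by $x_i=2^{-a_i/P}/j$ and the two signs of $x_0\ne0$. Both are nondegenerate, so $\operatorname{dist}(x,\mathcal Z(q))\le C\|q(x)\|_1$ on $\mathbb S$.

Apply Lemma 4.4, and let $X$ satisfy (9) with $\epsilon_0\le\xi$. By (7), there is $X'=[\Psi(x^*,\varsigma)\,|\,Y]\Pi^{-1}$ with $x^*\in\mathcal Z(q)$ such that $\delta=\|X-X'\|$ satisfies
$$c\delta\le h_A(X)-h_A(X')\le\epsilon_0.$$
By (2), we also have $c\delta\le\epsilon_0\delta+C\delta^2$. For small $\epsilon_0$ this forces $\delta=0$. By Lemma 4.4(a), the entries of $X$ generate a field containing $2^{1/P}$.

Let $\mathbb F$ be the field generated by the local data. For rational data it is $\mathbb Q$, and for almost all real data it is purely transcendental over $\mathbb Q$. In both cases $t^P-2$ is irreducible over $\mathbb F$.

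The tangent proximal step solves a nonsingular linear system once its signs are fixed, so it stays in the field of its inputs. The projection $V(V^\top V)^{-1/2}$ requires only the eigenvalues of a $p\times p$ matrix and their square roots. All other operations in (3) and (4) are rational. Every iterate therefore lies in a finite tower of extensions of $\mathbb F$, each of degree at most $p$. The degree of such a tower is not divisible by $P$, so it does not contain $2^{1/P}$. ∎

## References

[1] Y. Xiong, C. Ouyang, K. You, Y. Shi, L. Wu. Loopless proximal Riemannian gradient EXTRA for distributed optimization on compact manifolds. arXiv:2603.08367, 2026.

[2] W. Shi, Q. Ling, G. Wu, W. Yin. EXTRA: An exact first-order algorithm for decentralized consensus optimization. *SIAM J. Optim.* 25, 2015.

[3] W. Shi, Q. Ling, G. Wu, W. Yin. A proximal gradient algorithm for decentralized composite optimization. *IEEE Trans. Signal Process.* 63, 2015.

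[4] S. Chen, S. Ma, A. M.-C. So, T. Zhang. Proximal gradient method for nonsmooth optimization over the Stiefel manifold. *SIAM J. Optim.* 30, 2020.

[5] L. Wang, L. Bao, X. Liu. A decentralized proximal gradient tracking algorithm for composite optimization on Riemannian manifolds. arXiv:2401.11573, 2024.

[6] W. Si, Z. Deng, W. Huang. A single-loop Riemannian ADMM with $O(\varepsilon^{-2})$ iteration complexity. arXiv:2612.03301, 2026.

[7] W. Huang, K. Wei. Riemannian proximal gradient methods. *Math. Program.* 194, 2022.

[8] H. Liu, A. M.-C. So, W. Wu. Quadratic optimization with orthogonality constraint: explicit Łojasiewicz exponent and linear convergence of retraction-based line-search and stochastic variance-reduced gradient methods. *Math. Program.* 178, 2019.

[9] Y. Chen, S. Pan, A. Qi. Explicit KL exponents for PLQ functions on the sphere. arXiv:2611.32392, 2026.

[10] Z. Cui, T. Hu, B. Gao, R. Gu. Retraction-free nonsmooth optimization on the Stiefel manifold: subgradient and proximal landing methods. arXiv:2610.30617, 2026.

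[11] S. Chen, W. Huang. From manifold identification to Newton acceleration on intersections: sparse Stiefel optimization. arXiv:2607.12877, 2026.

[12] D. Drusvyatskiy, A. D. Ioffe, A. S. Lewis. Generic minimizing behavior in semialgebraic optimization. *SIAM J. Optim.* 26, 2016.

[13] N. E. Mnëv. The universality theorems on the classification problem of configuration varieties and convex polytopes varieties. *Lecture Notes in Math.* 1346, 1988.

[14] H. T. Hall, S. Severini. Locality for quantum systems on graphs depends on the number field. arXiv:1204.3681, 2012.

[15] J. Kollár. An effective Łojasiewicz inequality for real polynomials. *Period. Math. Hungar.* 38, 1999.

[16] K. Kurdyka, S. Spodzieja. Separation of real algebraic sets and the Łojasiewicz exponent. *Proc. Amer. Math. Soc.* 142, 2014.

[17] J. Bolte, A. Daniilidis, A. Lewis, M. Shiota. Clarke subgradients of stratifiable functions. *SIAM J. Optim.* 18, 2007.

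[18] J. Bolte, A. Daniilidis, A. Lewis. The Łojasiewicz inequality for nonsmooth subanalytic functions with applications to subgradient dynamical systems. *SIAM J. Optim.* 17, 2007.

[19] D. Drusvyatskiy, A. D. Ioffe. Quadratic growth and critical point stability of semi-algebraic functions. *Math. Program.* 153, 2015.
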